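# The delay and noise-moment threshold for feedback stabilization of a class of random nonlinear time-delay systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much actuator delay, and how little noise integrability, feedback can tolerate in a class of random strict-feedback systems. The drift is known, the state delay is known and at least $h>0$, and the noise has a bounded $r$-th moment. At amplitude $R$, the undelayed Jacobian has growth rate at most about $\rho\ln R$, the delayed Jacobian has size at most about $R^q$, and the noise gain is $O(R^a)$ with $a<1$. For an actuator delay $D>0$ that is not a multiple of $h$, put $\Lambda=\rho D+\lfloor D/h\rfloor\max\{q-\rho h,0\}$.

If $m/r+a+\Lambda<1$, a predictor controller makes the output noise-to-state stable in the $m$-th moment. Conversely, suppose that the plant is cooperative, has constant state delay $h$, and attains these growth rates in its output variable. If $m/r+a+\Lambda>1$, then under every causal controller some admissible noise makes that moment infinite. If the noise is additive and $\Lambda>1$, then Gaussian sample-and-hold noise with a suitable short hold time and arbitrarily small variance makes the output peaks grow doubly exponentially, almost surely, under every controller. Thus noise can impose a finite critical delay on a forward complete, stabilizable plant.

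## I. Introduction

A command sent to an actuator takes effect only after a dead time. The standard remedy is to predict the state over that time and feed back the prediction. Noise that arrives in the meantime cannot be predicted. In a nonlinear plant its effect grows with the state, and the size of the state is itself the result of earlier prediction errors. Whether any controller can break this loop is a basic question about the capability of feedback.

Random nonlinear systems, which are driven by colored noise of finite moment, are a natural setting for this question. Their stability theory goes back to Khas'minskii [3] and was developed by Wu [2]. Yao and Zhang [1] extended it to time-varying state delays and designed mean-square regulators for strict-feedback plants under a fourth-moment assumption. They name actuators as a source of delay, but their control acts instantly, and their conditions are sufficient only.

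Without noise, Krstic [4] showed that predictor feedback compensates any input delay in a forward complete, globally stabilizable plant. Karafyllis and Krstic [5] extended this to sampled measurements, and Yu and Lin [7] treat retarded plants by sequential predictors. The closest positive result with plant disturbances is [6]. It gives input-to-state stability (ISS), for every input delay, of globally Lipschitz strict-feedback plants with bounded disturbance gains. On the negative side, the work of Guo and coauthors surveyed in [8] finds critical growth rates and sampling periods for uncertain discrete-time and sampled-data systems, including divergence faster than exponential. We follow that work in asking for limits that bind all controllers. In our problem the limit persists although the drift is known, the state is measured continuously, and the open loop never explodes.

The paper makes three contributions.

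(1) For strict-feedback plants of any order, with known drift and known state delay bounded away from zero, we construct a controller under the upper growth bounds **H1**. It stabilizes the $m$-th output moment whenever
$$\frac mr+a+\bar\Lambda(D)<1 .$$
The index $\bar\Lambda$ is explicit. The plant need not be globally Lipschitz, and the state delay need not be differentiable.

(2) For cooperative plants with constant state delay that satisfy the lower growth bounds **H2**, we prove that no controller does so when $m/r+a+\Lambda(D)>1$. The indices $\Lambda$ and $\bar\Lambda$ can differ only when $D$ is a multiple of the state delay. If $a+\Lambda(D)>1$, arbitrarily small bounded noise causes divergence from large initial states, so ISS is impossible too.

(3) When the two sets of bounds match, we obtain exact thresholds for state feedback and for output feedback. The exponents $(m,r,a)=(2,4,\frac12)$ of the state feedback design in [1] lie exactly on the boundary for $\Lambda=0$.

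Section II gives the assumptions and two estimates. Section III proves the main theorems. Sections IV and V apply them to state and output feedback. Section VI gives examples, and Section VII concludes.

**Notation.** $|\cdot|$ is the maximum norm or its induced matrix norm, $e_i$ is the $i$-th unit vector, and $\langle y\rangle=\sqrt{1+y^2}$. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions that vanish at zero. Positive constants $C,c$ may change from line to line. They do not depend on time, the initial data or the noise.

## II. Preliminaries

### A. The system and the growth assumptions

Consider
$$
\begin{aligned}
&\dot x_i(t)=x_{i+1}(t)+f_i(t,x(t),z(t))+g_i(t,x(t),z(t))\,\xi_i(t),\qquad i=1,\dots,n,\\
&x_{n+1}(t)=v(t)=u(t-D),\qquad z(t)=x(t-\tau(t)),\qquad y=x_1 ,
\end{aligned}\tag{1}
$$
where $x=(x_1,\dots,x_n)^T$ and $D>0$. In vector form, $\dot x=Ax+f+e_nv+g\xi$, where $A$ has ones on its superdiagonal and $g=\operatorname{diag}(g_i)$. The following conditions hold throughout.

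- The delay $\tau$ is Borel, with $0<h\le\tau(t)\le\bar h$.
- The function $f_i$ depends only on $t$ and on $x_j,z_j$ with $j\le i$. It is continuous together with its first derivatives in $(x,z)$, and $f(t,0,0)=0$.
- The function $g$ is continuous and locally Lipschitz in $(x,z)$.
- The designer knows $f$, $\tau(\cdot)$ and $D$.

The initial data are deterministic: a continuous $\varphi=x|_{[-\bar h,0]}$ and a bounded Borel $u|_{[-D,0)}$. Their size is $s_0=\sup|\varphi|+\sup_{[-D,0)}|u|$. As in [1], for $r\ge1$ the class $\mathcal N_r(K)$ consists of the adapted, piecewise continuous noises with $\sup_tE|\xi(t)|^r\le K$.

**Definition 1.** A *controller* is any Borel rule that produces a locally bounded input $u(t)$ from $t$, the initial data and $x|_{[-\bar h,t]}$. It is an *output feedback* if it uses only the past of $y$ and $u$.

Our negative results also cover randomized controllers, by conditioning on their independent random seed.

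The first assumption bounds growth from above.

**H1.** There are a lower triangular matrix $L\ge0$ and numbers $0\le a<1$, $0\le q<\nu$ with the following property. Put
$$w_i=1+(i-1)\nu,\qquad \mathcal B(R)=\{x:|x_i|\le R^{w_i},\ 1\le i\le n\}.$$
As $R\to\infty$, uniformly in $t\ge0$ and $x,z\in\mathcal B(R)$,
$$
\Big|\frac{\partial f_i}{\partial x_j}\Big|\le(L_{ij}+o(1))(\ln R)^{i-j+1},\qquad
\Big|\frac{\partial f_i}{\partial z_j}\Big|\le R^{q+o(1)},\qquad |g|\le CR^a\qquad(j\le i).\tag{2}
$$

The second bounds growth from below. Its constants need not equal those of H1.

**H2.** We have $\tau\equiv h$, and solutions of (1) are global for all locally bounded $u,\xi$. The plant is cooperative: for some $c_*\ge0$,
$$\frac{\partial f_i}{\partial x_j}\ge0\ \ (j<i),\qquad \frac{\partial f_i}{\partial x_i}\ge-c_*,\qquad \frac{\partial f_i}{\partial z_j}\ge0 .$$
Moreover, there are a matrix $L\ge0$ vanishing outside its first column and numbers $0\le a<1$, $q\ge0$ such that, uniformly in the remaining variables:

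- $\partial f_i/\partial x_1\ge(L_{i1}-o(1))(\ln|x_1|)^i$ as $|x_1|\to\infty$, for every $i$;
- if $q>0$, then $\partial f_{i_1}/\partial z_1\ge|z_1|^{q-o(1)}$ as $|z_1|\to\infty$, for some $i_1$;
- $|g_{i_0}|\ge c\langle x_1\rangle^a$, for some $i_0$.

**Definition 2.** Under either assumption, let $\rho$ be the spectral radius of $A+L$. With $k$ ranging over the nonnegative integers, set
$$
\Lambda(D)=\max_{kh<D}\{kq+\rho(D-kh)\},\qquad
\bar\Lambda(D)=\max_{kh\le D}\{kq+\rho(D-kh)\}.\tag{3}
$$

The two indices agree if $D/h$ is not an integer or if $q\le\rho h$.

**Remark 1.** At amplitude $R$, a perturbation grows at rate $\rho\ln R$. A passage through the state delay takes time $h$ and multiplies it by $R^q$. Hence $R^\Lambda$ is the largest amplification during the dead time. Noise of size $M$ then suggests the balance $R\approx MR^{a+\Lambda}$. We prove that a controller attains this balance and that none can improve its exponent.

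### B. Existence of solutions and propagation of errors

Assume H1 and fix $\varepsilon>0$. Add $\varepsilon$ to the entries of $A+L$ on and below the diagonal. The resulting matrix is irreducible. By the Perron–Frobenius theorem it has a positive left eigenvector $(\omega_i)$ with eigenvalue $\rho_\varepsilon$, and $\rho_\varepsilon\to\rho$ as $\varepsilon\to0$. For $\ell=\ln R\ge1$ define
$$\|e\|_R=\sum_i\omega_i\ell^{1-i}|e^i|,\qquad\text{so that}\quad c\,\ell^{1-n}|e|\le\|e\|_R\le C|e| ,$$
where $e^i$ are the components of $e$.

Suppose that $x,\tilde x,z,\tilde z\in\mathcal B(R)$ and that $e=x-\tilde x$ satisfies $\dot e=Ae+f(t,x,z)-f(t,\tilde x,\tilde z)+d$. For large $R$, the mean value theorem and (2) give, almost everywhere,
$$
\frac d{dt}\|e\|_R\le\rho_\varepsilon\ell\,\|e\|_R+CR^{q+\varepsilon}\|z-\tilde z\|_R+C|d|.\tag{4}
$$

**Lemma 1.** Assume H1. For any initial time and value, any bounded Borel history, and locally integrable $v,\xi$, system (1) has a unique global solution. For each $T$ there is $b\in\mathcal K_\infty$ such that $|x|\le b(s)$ on $[-\bar h,T]$ whenever $\xi=0$ and $|\varphi|,|v|\le s$.

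*Proof.* Take $\varepsilon=1$ and choose $\theta\in(0,h]$ with $\rho_1\theta<1-a$. On a step of length $\theta$, the function $z$ is already known, so local existence and uniqueness hold.

Let $s$ bound the history and the initial value. Then $|f(t,0,z)|\le s\,b_1(s)$ for a nondecreasing $b_1$. Apply (4) with $\tilde x=0$, $\tilde z=z$ and $d=f(t,0,z)+e_nv+g\xi$. As long as $|x|\le R$,
$$|x(t)|\le C(\ln R)^{n-1}R^{\rho_1\theta}\Big(s+s\,b_1(s)+\int|v|+R^a\!\int|\xi|\Big),$$
with integrals over the step. For large $R$ the right side is less than $R$, so the solution exists on the whole step. Since $\theta$ does not depend on the data, the solution is global.

If $\xi=0$ and $|v|\le s$, then $R$ can be chosen from an upper bound on $s$ alone. The resulting bound is locally bounded in $s$ and is $O(s)$ near zero. Finitely many steps give $b$. ∎

**Lemma 2.** Assume H1 and let $\sigma>\bar\Lambda(D)$. There are $\delta\in(0,h]$ and $C$ with the following property. Let $x$ solve (1) on $[s,t]$, where $t-s\le D+\delta$. Let $p$ solve the noise-free equation with the same input and the same history before $s$. If both stay in $\mathcal B(R)$ on $[s-\bar h,t]$, with $R\ge1$, then
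$$|x(t)-p(t)|\le CR^\sigma\Big(|x(s)-p(s)|+\int_s^t|g\xi|\Big).\tag{5}$$
If $f$ is globally Lipschitz in $(x,z)$, uniformly in $t$, then $\sigma=0$ is allowed.

*Proof.* It suffices to treat large $R$. Put $\alpha=\rho_\varepsilon\ln R$ and $\beta=CR^{q+\varepsilon}$. The function
$$\Psi(\theta)=\sum_{0\le kh\le\theta}\frac{\beta^k(\theta-kh)^k}{k!}e^{\alpha(\theta-kh)}$$
vanishes for $\theta<0$, is nondecreasing, and satisfies $\Psi(0)=1$ and $\Psi'=\alpha\Psi+\beta\Psi(\cdot-h)$.

Let $P_0$ be a sufficiently large constant multiple of the bracket in (5). Since $\tau\ge h$, inequality (4) and Gronwall's lemma on successive intervals of length $h$ give $\|x-p\|_R\le P_0\Psi(\cdot-s)$ on $[s,t]$. Therefore
$$|x(t)-p(t)|\le CP_0(\ln R)^{n-1}\max_{kh\le D+\delta}R^{k(q+\varepsilon)+\rho_\varepsilon(D+\delta-kh)}.$$
For small $\delta$, the condition $kh\le D+\delta$ is equivalent to $kh\le D$. Taking $\varepsilon$ and $\delta$ small gives (5). In the Lipschitz case, apply Gronwall's lemma directly. ∎

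## III. Main results

**Definition 3.** A closed-loop signal $X$ is *noise-to-state stable in the $m$-th moment* (NSS-$m$-M) if there are $b,\gamma\in\mathcal K_\infty$ and $c>0$ such that
$$E|X(t)|^m\le b(s_0)e^{-ct}+\gamma(K)$$
for all $t\ge0$, all initial data, all $K$, and all $\xi\in\mathcal N_r(K)$.

This is the notion of [1], with exponential decay of the transient.

### A. Stabilization below the threshold

**Theorem 1.** Assume H1 and let $a+\bar\Lambda(D)<\kappa<1$. If $f$ is globally Lipschitz, uniformly in $t$, then $\kappa=a$ is also allowed. There is a controller, independent of $r$ and $K$, under which
$$|y(t)|\le X(t),\qquad |x_i(t)|\le C\big(X(t)+X(t)^{w_i}\big)\quad(1\le i\le n+1)$$
for a process $X$ with the following properties, where $b\in\mathcal K_\infty$.

(i) For $0<m\le r(1-\kappa)$ and $\xi\in\mathcal N_r(K)$,
$$EX(t)^m\le b(s_0)e^{-ct}+C\big(K^{m/r}+K^{m/(r(1-\kappa))}\big).$$

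(ii) If $|\xi|\le M$, then $X(t)\le b(s_0)e^{-ct}+C(M+M^{1/(1-\kappa)})$.

In particular, $y$ can be made NSS-$m$-M whenever $m/r+a+\bar\Lambda(D)<1$.

The design combines prediction at sampling instants, as in [5], with the usual high-gain scaling of triangular systems. The gain is tied to the predicted amplitude so that peaking costs nothing in the exponent.

Take $\delta$ from Lemma 2 with $\sigma=\kappa-a$. Choose a row vector $F$ and $c_0\ge1$ with $|e^{(A-e_nF)t}|\le c_0e^{-t}$. For a constant $R_0\ge1$, fixed in Lemma 3, put
$$\lambda(R)=\max\{R,R_0\}^\nu,\qquad [x]=\min\{R\ge0:\ |x_i|\le R\lambda(R)^{i-1}\text{ for all }i\le n\}.$$
Since $\lambda\ge1$ is nondecreasing,
$$[x+x']\le[x]+[x'],\qquad |x_1|\le[x]\le|x|,\qquad x\in\mathcal B(\max\{[x],R_0\}).\tag{6}$$

Let $t_k=k\delta$ and $T_k=t_k+D$. Set $u=0$ on $[0,t_1)$. At each time $t_k$, $k\ge1$, the signal $v$ is already fixed on $[0,T_k)$, and the controller takes three steps.

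**Step 1.** Take an estimate $\hat x^k$ with
$$|\hat x^k-x(t_k)|\le C\int_{t_{k-1}}^{t_k}|g\xi|.\tag{7}$$
For state feedback, $\hat x^k=x(t_k)$. The extra freedom is used in Section V.

**Step 2.** Solve the noise-free equation on $[t_k,T_k]$, from $p^k(t_k)=\hat x^k$ and the history $p^k=x$ before $t_k$. Put
$$Q_k=\sup_{T_k-\bar h\le t\le T_k}[p^k(t)],\qquad \lambda_k=\lambda(Q_k).$$

**Step 3.** Continue $p^k$ on $[T_k,T_{k+1}]$ under
$$v=-\lambda_k^nF\pi,\qquad \pi_i=\lambda_k^{1-i}p_i^k.\tag{8}$$
Send the computed signal $u(t)=v(t+D)$ for $t\in[t_k,t_{k+1})$.

**Lemma 3.** There are $c_1\ge1$ and $R_0$ such that $p^k$ exists on $[T_k,T_{k+1}]$ and, on this interval,
$$[p^k(t)]\le c_1[p^k(T_k)]+\frac{Q_k}8,\qquad [p^k(T_{k+1})]\le\frac{Q_k}{8c_1},\qquad |v(t)|\le CQ_k\lambda_k^n.\tag{9}$$

The proof is in Appendix A.

*Proof of Theorem 1.* By Lemmas 1 and 3, the closed loop is defined for all time. Let $p^0$ be the noise-free solution on $[-\bar h,T_1]$ with the true initial data. Lemma 1 gives $[p^0]\le b(s_0)$. For $k\ge1$, with $t_{-1}=0$, define
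$$Y_k=\sup_{[t_{k-2}-\bar h,\,T_{k+1}]}[x],\qquad Z_k=\int_{t_{k-2}}^{T_{k+1}}|\xi|,\qquad S_k=\max_{j\in\{k-1,k\}}\ \sup_{[t_j,T_{j+1}]}|x-p^j| .$$

By (6), the trajectories involved lie in $\mathcal B(R_0+Y_k+S_k)$. Hence (2), (5) and (7) give
$$S_k\le C(R_0+Y_k+S_k)^\kappa Z_k .$$
Put $\Phi(Z)=Z+Z^{1/(1-\kappa)}$. Since $\kappa<1$, Young's inequality yields
$$S_k\le\frac{Y_k}{24(c_1+1)}+C\Phi(Z_k).\tag{10}$$

Let $k\ge2$. Both $Q_{k-1}$ and $Q_k$ are at most $Y_k+S_k$, and
$$[p^k(T_k)]\le[p^{k-1}(T_k)]+2S_k\le\frac{Y_k+S_k}{8c_1}+2S_k .$$
By (9) and (10), the quantity $X_k=\sup_{[T_k,T_{k+1}]}[x]$ satisfies
$$X_k\le\frac{Y_k+S_k}4+(2c_1+1)S_k\le\frac{Y_k}3+C\Phi(Z_k).\tag{11}$$

For $k=1$, use $[p^1(T_1)]\le b(s_0)+2S_1$ instead. This gives (11) with the additional term $c_1b(s_0)$. On $[-\bar h,T_1]$ we have $[x]\le b(s_0)+S_1$. Together these bounds give
$$Y_1\le C\big(b(s_0)+\Phi(Z_1)\big).$$

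Now put $X_j=Y_1$ for $j\le1$, and choose an integer $N$ with $(N-2)\delta\ge D+\bar h$. Then $Y_k\le\max_{k-N\le j\le k}X_j$, so (11) implies
$$X_k\le\tfrac12\max_{k-N\le j<k}X_j+C\Phi(Z_k)\qquad(k\ge2).$$
With $\vartheta=2^{-1/N}$, induction gives $X_k\le\vartheta^{k-1}Y_1+C\sum_{j=2}^k\vartheta^{k-j}\Phi(Z_j)$. Consequently
$$Y_k+S_k\le C\vartheta^kb(s_0)+C\sum_{j=1}^k\vartheta^{k-j}\Phi(Z_j).\tag{12}$$

Define $X(t)=Y_k+S_k$ on $[T_k,T_{k+1})$, and $X(t)=Y_1+s_0$ on $[0,T_1)$. The stated bounds on $y$ and $x_i$ follow from the definition of $[\cdot]$ and from (9). Inequality (12) gives (ii).

For (i), Jensen's inequality gives $EZ_j^r\le CK$. Thus, for $m\le r(1-\kappa)$,
$$E\Phi(Z_j)^m\le C\big(K^{m/r}+K^{m/(r(1-\kappa))}\big).$$
Apply Minkowski's inequality to (12) if $m\ge1$, and subadditivity of $s\mapsto s^m$ if $m<1$. The last assertion follows with $\kappa=1-m/r$. ∎

### B. Impossibility above the threshold

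**Theorem 2.** Assume H2 and $m/r+a+\Lambda(D)>1$, where $m>0$. There is $t_*$ such that, for every controller, all initial data and every $K>0$, some $\xi\in\mathcal N_r(K)$ gives
$$E|y(t)|^m=\infty\qquad\text{for all }t\ge t_*.$$
If $g_{i_0}$ is constant, one exogenous noise does this for all controllers.

**Theorem 3.** Assume H2 and $a+\Lambda(D)>1$. Let $\mathcal D$ be the event that, for some $c>0$ and all large $t$,
$$\max_{t-D\le s\le t}|y(s)|\ge\exp(e^{ct}).$$

(i) For every $\eta>0$ there are initial data such that, under every controller, some noise with $|\xi|\le\eta$ gives $P(\mathcal D)\ge1-\eta$. In particular, no controller achieves ISS.

(ii) Let $g_{i_0}$ be constant and let $J$ be a sufficiently large integer. Let $\xi_{i_0}$ take independent $N(0,\varsigma^2)$ values on consecutive intervals of length $D/(J+1)$, and let the other components vanish. Then $P(\mathcal D)=1$ for every $\varsigma>0$, every controller and all initial data.

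The difficulty is that a controller may move the state arbitrarily fast and so try to keep it where the Jacobian is small. We show that it cannot locate the state well enough to do so.

Put $\Delta=D/(J+1)$ and call $I_j=[j\Delta,(j+1)\Delta)$ the $j$-th *slot*. Let $\zeta_0,\zeta_1,\dots$ be independent, with densities at most $\frac12$. If $a>0$, we require $|\zeta_j|\le1$. For $M>0$, let $\xi_i=0$ for $i\ne i_0$, and define $\xi_{i_0}$ on $I_j$ by
$$g_{i_0}\xi_{i_0}=M\psi(\zeta_j,y),\qquad \psi(\zeta,y)=\zeta\langle y\rangle^a+\operatorname{sgn}(y)\big(\langle y\rangle^a-1\big).\tag{13}$$
This noise is adapted and piecewise continuous, and $|\xi|\le CM(1+|\zeta_j|)$. The closed loop is therefore global, by H2. The function $\psi$ is $C^1$, with
$$\partial_\zeta\psi=\langle y\rangle^a,\qquad \partial_y\psi=a\langle y\rangle^{a-2}(\zeta y+|y|)\ge0.\tag{14}$$
The second term of $\psi$ is there to preserve cooperativity. If $g_{i_0}$ is constant, then $a=0$ and the noise does not depend on the state.

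Call a slot *$R$-high* if the time spent in it with $|y|<R$ is at most $\Delta/J$.

**Lemma 4.** Assume H2 and let $\sigma<\Lambda(D)$. For every large $J$ there are $C$ and $R_*$, independent of the controller, the initial data and $M$, such that for $t\in I_j$ and $R'>0$:

(a) If $j\ge2$ and $\zeta_{j-2}$ has density at most $d_0$, then $P\{|y(t)|<R'\}\le Cd_0R'/M$.

(b) If $j\ge J$ and $R\ge R_*$, then
$$P\{|y(t)|<R',\ \ I_{j-J},\dots,I_{j-1}\text{ are }R\text{-high}\}\le\frac{R'}{MR^{a+\sigma}} .$$

Both bounds hold conditionally on all the variables other than $\zeta_{j-2}$ and $\zeta_{j-J}$, respectively. After multiplication by $J$, they also hold with "$|y(t)|<R'$" replaced by "$I_j$ is not $R'$-high".

The proof is in Appendix B.

**Lemma 5.** In the setting of Lemma 4, let $\varepsilon>0$, and let levels $R_*\le U_0\le U_1\le\cdots$ satisfy
$$U_{k+1}\le U_k^{1+\varepsilon},\qquad MU_k^{a+\sigma}\ge U_k^{1+2\varepsilon}.\tag{15}$$
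Fix $j_0\ge0$. Let block $k$ consist of the $J$ slots starting with $I_{j_0+kJ}$, and let $G_k$ be the event that they are all $U_k$-high. Then, for $1\le k_1\le\infty$,
$$P\Big(G_0\setminus\bigcap_{k\le k_1}G_k\Big)\le J^2\sum_{k<k_1}U_k^{-\varepsilon}.$$

*Proof.* Consider the first slot that misses its level, and suppose it lies in block $k+1$. The preceding $J$ slots are then $U_k$-high. By Lemma 4(b), a given slot is this first failure with probability at most
$$\frac{JU_{k+1}}{MU_k^{a+\sigma}}\le JU_k^{-\varepsilon}.$$
Sum over the slots. ∎

*Proof of Theorem 2.* Choose $\mu>r/m$ with $\mu\ge\frac12$, together with $\sigma<\Lambda(D)$ and $\varepsilon>0$, so that
$$1/\mu+a+\sigma\ge1+2\varepsilon .$$
Let the $\zeta_j$ be uniform on $[-1,1]$. For large $M$, put
$$j_0=2,\qquad U_0=M^{1/2},\qquad U_{k+1}=\min\{U_k^{1+\varepsilon},M^\mu\}.$$
Since $M\ge U_k^{1/\mu}$, condition (15) holds. Choose $k_*$ with $(1+\varepsilon)^{k_*}\ge2\mu$. Then $U_k=M^\mu$ for $k\ge k_*$, and $k_*$ does not depend on $M$.

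Let $t_*$ be the start of block $k_*+1$. Fix $t\ge t_*$, lying in block $k+1$. Lemma 4(a) gives $P(G_0^c)\le CM^{-1/2}$. By Lemma 5 and Lemma 4(b),
$$P\{|y(t)|<M^\mu\}\le CM^{-1/2}+J^2(k+1)M^{-\varepsilon/2}+M^{-2\varepsilon\mu}.$$
Thus $E|y(t)|^m\ge\frac12M^{m\mu}$ for all sufficiently large $M$.

Now draw $M$ at time zero, independently of the $\zeta_j$. Let $P\{M=2^l\}=p_02^{-lm\mu}$ for $l\ge1$, and let $M=0$ otherwise. Since $m\mu>r$,
$$\sup_tE|\xi(t)|^r\le Cp_0\sum_{l\ge1}2^{l(r-m\mu)}\le K$$
for small $p_0>0$. Every sufficiently large $l$ contributes at least $p_0/2$ to $E|y(t)|^m$, so this moment is infinite. ∎

*Proof of Theorem 3.* Choose $\sigma<\Lambda(D)$ and $\varepsilon>0$ with $a+\sigma\ge1+3\varepsilon$. Fix any $M>0$ and put $U_k=U_0^{(1+\varepsilon)^k}$. For large $U_0$, condition (15) holds and the sum $J^2\sum_kU_k^{-\varepsilon}$ is as small as we wish. Every interval $[t-D,t]$ with $t\ge D$ contains a slot, so $\bigcap_kG_k\subset\mathcal D$. It remains to produce $G_0$.

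(i) Take the $\zeta_j$ uniform on $[-1,1]$, and take $M$ so small that $|\xi|\le\eta$. Choose $U_0$ so that the sum is at most $\eta$. Let $u=0$ on $[-D,0)$ and $\varphi\equiv(B,\dots,B)^T$.

As long as all components of $x$ are nonnegative, cooperativity gives $f_i\ge-c_*x_i$, and (13) gives $\psi\ge-1$. Hence $\dot x_i\ge-c_*x_i-M$ on $[0,D)$. For large $B$ it follows that $x_i\ge Be^{-c_*D}-MD\ge U_0$ on that interval. So $G_0$ holds surely with $j_0=0$, and Lemma 5 applies.

(ii) Here (13) holds with standard normal $\zeta_j$ and $M=|g_{i_0}|\varsigma$. Choose $U_0$ so that the sum is at most $\frac14$. Fix $l$, condition on $\zeta_0,\dots,\zeta_{l-1}$, and take $j_0=l+2$.

Let $\tilde P$ be the conditional law modified so that $\zeta_l,\dots,\zeta_{l+J-1}$ are uniform on $[-B,B]$. By Lemma 4(a), we can choose $B\ge1$, independently of $l$ and of the past, with $\tilde P(G_0^c)\le\frac14$. Lemma 5 applies conditionally, because its proof varies only variables of index at least $j_0$. Hence $\tilde P(\mathcal D)\ge\frac12$.

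The standard normal density dominates a positive multiple of the uniform density on $[-B,B]$. So there is $p>0$ with
$$P(\mathcal D\mid\zeta_0,\dots,\zeta_{l-1})\ge p\qquad\text{for all }l .$$
By Lévy's zero–one law, the left side converges almost surely to the indicator of $\mathcal D$. Therefore $P(\mathcal D)=1$. ∎

## IV. Application 1: state feedback regulation control

When the delayed Jacobian grows more slowly than every power, the threshold governs the whole state and the control signal.

**H1′.** The bounds (2) hold with $q=0$, uniformly in $t\ge0$ and $|x|,|z|\le R$.

**Theorem 4.** Assume H1′. If
$$\frac mr+a+\rho D<1,\tag{16}$$
then a state feedback makes $(x(t),u(t-D))$ NSS-$m$-M. If H2 also holds with the same $\rho$ and $a$, and the left side of (16) exceeds 1, then no controller keeps even $E|y(t)|^m$ finite for all $t$ and all $\xi\in\mathcal N_r(K)$, however small $K>0$ is.

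*Proof.* For $\nu>0$ put $w=1+n\nu$. Choose $\nu$ so small that
$$wm/r+wa+w^n\rho D<1 .$$
Since $\mathcal B(R)\subset\{|x|\le R^w\}$, assumption H1 holds with the data $w^nL$, $q=0$ and $wa$. The spectral radius of $A+w^nL$ is at most $w^n\rho$.

Apply Theorem 1 with $\kappa=1-wm/r$, at the orders $m$ and $wm$. The bound $|x(t)|+|u(t-D)|\le C(X+X^w)$ gives the first claim. The second is Theorem 2, since $\Lambda(D)\ge\rho D$. ∎

## V. Application 2: output feedback regulation control

We now allow polynomial growth in the delayed term and measure only $y$.

**H1″.** The functions $f$ and $g$ depend only on $(t,x_1,z_1)$. The bounds (2) hold, with $q\ge0$ and $0\le a<1$, uniformly in $t\ge0$ and $|x_1|,|z_1|\le R$.

This implies H1 for every $\nu>q$.

### A. Observer design

For $t\in[t_{k-1},t_k]$, the signal
$$\tilde y(t)=y(t)-e_1^T\int_{t_k}^te^{A(t-s)}(f+e_nv)(s)\,ds$$
can be computed at time $t_k$ from the past of $y$ and $u$. Let $\chi(t)=e^{A^T(t-t_k)}e_1$. Variation of constants gives
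$$|\tilde y(t)-\chi(t)^Tx(t_k)|\le C\int_{t_{k-1}}^{t_k}|g\xi| .$$
The entries of $\chi$ are the linearly independent polynomials $(t-t_k)^{i-1}/(i-1)!$. Thus $\Gamma=\int_{t_{k-1}}^{t_k}\chi\chi^T$ is invertible, and it does not depend on $k$. The classical finite-window estimate
$$\hat x^k=\Gamma^{-1}\int_{t_{k-1}}^{t_k}\chi(t)\tilde y(t)\,dt\tag{17}$$
therefore satisfies (7).

### B. Stability analysis

**Theorem 5.** Under H1″, Theorem 1 holds with an output feedback controller. Suppose in addition that H2 holds with the same $\rho,q,a$, and that $\Lambda(D)=\bar\Lambda(D)$. Put
$$m^*=r\max\{1-a-\Lambda(D),\,0\}.\tag{18}$$
For $0<m<m^*$, output feedback can make $y$ NSS-$m$-M. For $m>m^*$, no controller can, even with access to the full state.

*Proof.* Use (17) in Step 1. In Step 2, replace the history $x$ by $ye_1$. The resulting controller is an output feedback.

Since $f$ sees only the first component of the history, Lemma 2 still applies to $x-p^k$. Since $[ye_1]\le[x]$, we still have $Q_{k-1},Q_k\le Y_k+S_k$. Lemma 3 uses the history only through $Q_k$. So the proof of Theorem 1 is unchanged. The remaining claims follow from Theorems 1 and 2. ∎

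**Remark 2.** Let $f$ be globally Lipschitz, and let H1″ and H2 hold with $a=\frac12$ and $\rho=q=0$. Theorem 1 then allows $\kappa=\frac12$. For every $D>0$, the output can therefore be made NSS in mean square if and only if $r\ge4$. In [1], a fourth moment is a sufficient condition for noise gains of square-root growth. For the present plants it is also necessary as soon as the actuator has any delay.

## VI. Examples

**Example 1.** Consider
$$\dot y=Ly\ln\langle y\rangle+u(t-D)+\xi,\qquad L>0 .$$
Assumptions H1″ and H2 hold with $\rho=L$ and $q=a=0$. The plant is forward complete and feedback linearizable, so without noise it can be globally stabilized for every $D$ [4].

With noise, $m^*=r\max\{1-LD,0\}$. ISS is attainable for $LD<1$ and impossible for $LD>1$. In the latter case, the Gaussian noise of Theorem 3(ii) defeats every controller almost surely, even from rest.

Now replace the drift by $y\ln\langle y\rangle\,\ln\ln(3+y^2)$. The plant is still forward complete, by Osgood's criterion, and H2 holds for every value of $L$. By Theorem 3, no positive actuator delay is compatible with ISS.

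**Example 2.** Consider the second-order plant
$$\ddot y=\rho^2y\ln^2\langle y\rangle+y(t-h)\langle y(t-h)\rangle^q+u(t-D)+\langle y\rangle^a\xi .$$
It satisfies H1″ and H2 with $L_{21}=\rho^2$ as the only possibly nonzero entry of $L$, and with $i_0=i_1=2$. So the threshold (18) is attained for every choice of $\rho,q\ge0$, $0\le a<1$ and $h>0$, even when the noise enters through the control channel.

Take $\rho=0.1$, $q=0.3$, $h=1$ and $a=0$. Then
$$\Lambda(D)=0.1D+0.2(\lceil D\rceil-1).$$
At $D=1.5$, mean-square regulation of the output is possible for $r>40/13$ and impossible for $r<40/13$. ISS is attainable for $D<4$ and impossible for $D>4$.

## VII. Conclusion

For the strict-feedback plants studied here, the requested moment, the noise gain and the amplification during the dead time share one budget: $m/r+a+\Lambda(D)$ is compared with 1. Below 1, a predictor controller succeeds under the upper growth bounds, provided $\Lambda(D)=\bar\Lambda(D)$. Above 1, every controller fails for cooperative plants with constant state delay that attain those bounds.

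Several cases remain undecided. These are the equality case, apart from globally Lipschitz drifts, and the gap between $\Lambda$ and $\bar\Lambda$ at multiples of $h$. We also do not determine the exact threshold of an individual plant that is not cooperative or has a varying state delay. Finally, [1] allows an unknown drift and a state delay that may vanish, and our design covers neither.

## Appendix A. The proof of Lemma 3

Write $Q=Q_k$, $\hat Q=\max\{Q,R_0\}$, $\lambda=\hat Q^\nu$ and $s=[p^k(T_k)]\le Q$. If $Q=0$, then $p^k$ and $v$ vanish on $[T_k,T_{k+1}]$. So let $Q>0$. Put
$$\gamma=(n-1)\nu,\qquad c_1=16^\gamma c_0,\qquad \varepsilon_0=\tfrac12(16c_1)^{-1-\gamma}.$$
Under (8),
$$\dot\pi=\lambda(A-e_nF)\pi+(\lambda^{1-i}f_i)_{i\le n},\qquad |\pi(T_k)|\le s .$$

Since $\delta\le h$, the delayed arguments come from $[T_k-\bar h,T_k]$. They therefore satisfy $|z_j|\le Q\lambda^{j-1}$. While $|\pi|\le2c_0Q$, both $p^k$ and $z$ lie in $\mathcal B(2c_0\hat Q)$.

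Fix $q'\in(q,\nu)$. By (2), the first derivatives of $f$ on this box are at most $C\hat Q^{q'}$, with $C$ independent of $R_0$. Triangularity and $f(t,0,0)=0$ give $\lambda^{1-i}|f_i|\le C\hat Q^{q'}Q$. Hence
$$|\pi(t)|\le c_0e^{-\lambda(t-T_k)}s+C\hat Q^{q'-\nu}Q .$$
Choose $R_0$ so large that $CR_0^{q'-\nu}\le\varepsilon_0$ and $c_0e^{-R_0^\nu\delta}\le\varepsilon_0$. Then $|\pi|$ never reaches $2c_0Q$. This proves existence and the bound on $v$, and it gives
$$|\pi(t)|\le c_0s+\varepsilon_0Q,\qquad |\pi(T_{k+1})|\le2\varepsilon_0Q.\tag{A.1}$$

For $0<\theta\le1$ we have
$$[p^k]\le\theta Q+\theta^{-\gamma}|\pi|.\tag{A.2}$$
Indeed, if $R$ denotes the right side, then $\lambda(R)\ge\theta^\nu\lambda$, and so $R\lambda(R)^{i-1}\ge|\pi|\lambda^{i-1}\ge|p_i^k|$.

Insert (A.1) into (A.2). The choice $\theta=1/16$ gives the first bound in (9), and $\theta=1/(16c_1)$ gives the second. ∎

## Appendix B. The proof of Lemma 4

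Let $J\ge2$. Put $l=j-2$ for (a) and $l=j-J$ for (b), and freeze all the variables except $\zeta_l$. Since $t-D<l\Delta$, the input $v$ on $[0,t]$ does not depend on $\zeta_l$. This is the only property of the controller that we use.

By the method of steps, $x(s)$ is a $C^1$ function of $\zeta_l$ for $s\le t$. The vector
$$W(s)=e^{c_*(s-l\Delta)}\,\partial x(s)/\partial\zeta_l$$
vanishes for $s\le l\Delta$ and satisfies
$$\dot W=\mathcal A(s)W+e^{c_*h}\,\partial_zf\,W(s-h)+\mathbf 1_{I_l}(s)\,e^{c_*(s-l\Delta)}M\langle y\rangle^ae_{i_0},\tag{B.1}$$
where
$$\mathcal A=A+\partial_xf+c_*I+M\,\partial_y\psi\,e_{i_0}e_1^T .$$
By H2 and (14), we have $\mathcal A\ge A$ and $\partial_zf\ge0$ entrywise. So every component of $W$ is nonnegative and nondecreasing. From $\dot W\ge AW$ we obtain
$$W_1(s+\Delta)\ge c\max_iW_i(s).\tag{B.2}$$

The function $\phi(\zeta_l)=y(t)$ is nondecreasing, with $\phi'\ge e^{-c_*D}W_1(t)$. The integral of $\phi'$ over $\{|\phi|<R'\}$ is at most $2R'$. Hence, for every $G>0$,
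$$\operatorname{Leb}\{\zeta_l:\ |\phi|<R',\ \phi'\ge G\}\le2R'/G.\tag{B.3}$$

**Part (a).** By (B.1), $W_{i_0}((l+1)\Delta)\ge M\Delta$. By (B.2), $\phi'\ge cM$. Now apply (B.3).

**Part (b).** Let $k$ attain the maximum that defines $\Lambda(D)$, taking $k=0$ if $q=0$. Fix a small $\varepsilon>0$, and take $J$ so large that
$$T=D-kh-(3k+5)\Delta>0 .$$
Consider a value of $\zeta_l$ for which $I_l,\dots,I_{j-1}$ are $R$-high. We bound $W_1(t)$ from below in three stages.

*Injection.* At least half of $I_l$ has $|y|\ge R$. By (B.1) and (B.2),
$$W_1((l+2)\Delta)\ge cMR^a .$$

*Passages through the state delay.* Suppose $q>0$, and let $s$ be the left endpoint of an $R$-high slot. For large $R$, the delayed term of (B.1) gives
$$W_{i_1}(s+h+\Delta)\ge\tfrac12\Delta R^{q-\varepsilon}W_1(s).$$
By (B.2), $W_1\ge cR^{q-\varepsilon}W_1(s)$ at a slot endpoint no later than $s+h+3\Delta$. After $k$ passages we reach a time $s_1\le(l+2)\Delta+k(h+3\Delta)$ with
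$$W_1(s_1)\ge cMR^{a+k(q-\varepsilon)}.$$
Since $T>0$, we have $s_1<(j-1)\Delta$, so every slot used is indeed $R$-high.

*Undelayed growth.* The $J$ high slots together contain at most time $\Delta$ with $|y|<R$. Hence $[s_1,(j-1)\Delta]$ contains at least time $T$ with $|y|\ge R$.

Suppose $\rho>0$ and $\varepsilon<\rho$. The characteristic polynomial of $A+L$ is $s^n-\sum_iL_{i1}s^{n-i}$, so $\sum_iL_{i1}\rho^{-i}=1$. Put $\lambda=(\rho-\varepsilon)\ln R$. For large $R$ we have $\lambda\ge1$, and H2 gives
$$\sum_i\lambda^{-i}\mathcal A_{i1}\ge1\qquad\text{whenever }|y|\ge R .$$
At those times, $V=\sum_i\lambda^{1-i}W_i$ satisfies
$$\dot V\ge\sum_{i<n}\lambda^{1-i}W_{i+1}+\Big(\sum_i\lambda^{1-i}\mathcal A_{i1}\Big)W_1\ge\lambda V .$$
At all other times $\dot V\ge0$. Thus $V((j-1)\Delta)\ge R^{(\rho-\varepsilon)T}W_1(s_1)$.

Since $V\le n\max_iW_i$, a final use of (B.2) gives
$$\phi'\ge cMR^{\,a+k(q-\varepsilon)+(\rho-\varepsilon)T}.$$
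If $\rho=0$, this follows directly from the monotonicity of $W_1$. For small $\varepsilon$ and large $J$, the exponent exceeds $a+\sigma$. So $\phi'\ge MR^{a+\sigma}$ for $R\ge R_*$. Inequality (B.3) and the density bound $\frac12$ prove (b).

Finally, a slot that is not $R'$-high has $|y|<R'$ on more than a fraction $1/J$ of its length. Integrating (a) or (b) over $t\in I_j$ and applying Markov's inequality gives the last assertion. ∎
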